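# The Least Order of an Index for Conditional Independence Screening with Unknown Strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Liu, Li and Li (2017) screen features given an exposure with a Cramér–von Mises index of order five, that is, the mean of a bounded function of five observations. Their index can be positive under conditional independence. This paper determines the order needed to repair it when the exposure has a density and acts through $r$ unknown ordered strata. We ask for a nonnegative index that vanishes on such conditionally independent laws and is positive on every conditionally dependent law. In every exposure dimension, the least order is exactly $2r+2$ if both the feature and the response are stratified, and exactly $4r$ if only the response is. With one more observation the index can be made rank based, and it then detects dependence for all laws with a positive density relative to the product of their marginals. Under a minimum signal condition, this version screens consistently in ultrahigh dimension. For $r\ge2$, every rank U-statistic below the critical order ranks an active feature last, possibly tied, in some model from a fixed finite list. We also find the exact rate at which the best index of any finite order vanishes under weak binary dependence, when both variables are stratified.

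**Keywords:** Conditional independence; Feature screening; Lower bound; Rank statistic; U-statistic

## 1 Introduction

Feature screening ranks a large number of predictors by a marginal utility and discards those with low scores (Fan and Lv, 2008; Li, Zhong and Zhu, 2012). When an exposure $Z$ such as age must be adjusted for, the utility should measure the dependence between a feature $X$ and the response $Y$ given $Z$. Wang, Liu, Li and Li (2017) proposed
$$MC=E\{F_{XYZ}(\tilde X,\tilde Y,\tilde Z)F_Z(\tilde Z)-F_{XZ}(\tilde X,\tilde Z)F_{YZ}(\tilde Y,\tilde Z)\}^2,$$
where the $F$'s are distribution functions and the tilde marks an independent copy. A related contrast appears in Linton and Gozalo (2014). The index is rank based, needs no smoothing, and is the mean of a function of five observations.

Wang et al. state that $MC=0$ is equivalent to conditional independence. However, the index conditions on $Z\le z$ rather than on $Z=z$. Let $Z$ be uniform on $(0,1)$ and $X=Y=I(Z\le1/2)$. Then $X$ and $Y$ are conditionally independent, but
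$$MC=\int_{1/2}^1\tfrac14(z-\tfrac12)^2\,dz=\tfrac1{96}.$$
One change point in the effect of the exposure thus creates a false signal. We ask how many observations an index must use to remove it.

For unconditional independence, the indices of Hoeffding (1948) and of Blum, Kiefer and Rosenblatt (1961) have orders five and six. Order four is enough (Yanagimoto, 1970; Bergsma and Dassios, 2014), and three is too small for rank patterns (Král' and Pikhurko, 2013). Kong (2026) finds least orders for dependence measures that obey a data processing inequality. With observed strata or chosen bins, order four can be used within each stratum (Canonne et al., 2018; Neykov, Balakrishnan and Wasserman, 2021). With unrestricted confounding no finite order works, because conditionally independent laws approximate dependent ones. This underlies the hardness results of Bergsma (2004), Shah and Peters (2020) and Sutherland (2026). Other approaches use nearest neighbours (Azadkia and Chatterjee, 2021) or stochastic monotonicity (Hore et al., 2025). To our knowledge, the order required between the cases of known strata and unrestricted confounding has not been determined.

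We determine it for $r$ unknown ordered strata. The construction starts from the fact that, for a scalar exposure, the contrast in $MC$ is the trace of a $2\times2$ matrix. We keep the whole matrix and lengthen the product that defines it. Such matrix-valued iterated integrals are standard in the theory of path signatures (Chen, 1957; Hambly and Lyons, 2010). Lotter and Preiß (2026) use determinants of consecutive tangents to obtain signature functionals that vanish on paths with few linear pieces, and our pigeonhole step is of the same kind. Hàn, Kiwi and Pavez-Signé (2021) show that finitely many subword densities determine a step function. The main contribution here is the matching lower bound, which covers all bounded kernels.

Section 2 gives the construction, the lower bounds and their consequences for screening. Section 3 contains two examples, and Section 4 concludes. The proofs are in the Appendix.

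## 2 The least order of a screening index

Throughout, $X$ and $Y$ are real, and $Z\in\mathbb R^m$ has a Lebesgue density. We write $z<z'$ if the inequality is strict in every coordinate. An *$r$-stratification* is a Borel map $s:\mathbb R^m\to\{1,\dots,r\}$ with $s(z)\le s(z')$ whenever $z<z'$. For $m=1$ the strata are intervals, and for $m\ge2$ their boundaries can be arbitrary monotone surfaces. Define two classes of laws:

- $\mathcal J_r$: $X\perp Y\mid Z$, and the law of $(X,Y)$ given $Z$ depends only on $s(Z)$, for some $r$-stratification $s$.
- $\mathcal R_r$: $X\perp Y\mid Z$, and the law of $Y$ given $Z$ depends only on $s(Z)$, for some $r$-stratification $s$.

In $\mathcal R_r$ the feature may depend on the exposure in any way. To treat both classes together, let
$$(\mathcal N,K)=(\mathcal J_r,\ r+1)\qquad\text{or}\qquad(\mathcal N,K)=(\mathcal R_r,\ 2r).\tag{2.1}$$

An *index of order $k$* is a functional $W(P)=E\varphi(O_1,\dots,O_k)$, where $\varphi$ is bounded and Borel and the $O_i=(X_i,Y_i,Z_i)$ are independent with law $P$. We call $W$ *faithful for $\mathcal N$* if it is nonnegative, vanishes on $\mathcal N$, and is positive whenever $X$ and $Y$ are conditionally dependent given $Z$. The last requirement applies to all laws, stratified or not.

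### 2.1 A Zigzag Index

For thresholds $x,y$, put $A_i=I(X_i\le x)$, $B_i=I(Y_i\le y)$ and
$$M_i=\begin{pmatrix}1&B_i\\A_i&A_iB_i\end{pmatrix}.$$
Let $\dagger$ denote the adjugate. It is linear on $2\times2$ matrices, and $GG^\dagger=G^\dagger G=(\det G)I$. Define
$$T_K(x,y,z)=E\big\{M_1M_2^\dagger M_3M_4^\dagger\cdots\ I(Z_1<\dots<Z_K<z)\big\},\tag{2.2}$$
with $K$ matrix factors. Their product is
$$(B_1-B_2)(A_3-A_2)(B_3-B_4)\cdots$$
times a matrix with entries in $\{0,\pm1\}$. The differences alternate between response and feature, which explains the name. For $m=1$,
$$\operatorname{tr}T_2=F_{XYZ}F_Z-F_{XZ}F_{YZ},$$
so that $MC=E\{\operatorname{tr}T_2(\tilde X,\tilde Y,\tilde Z)\}^2$.

Let $\|\cdot\|$ be the Frobenius norm and $\mu$ the standard normal law on $\mathbb R^{m+2}$. Put
$$W_K=\int\|T_K\|^2\,d\mu,\qquad ZC_K=E\|T_K(\tilde X,\tilde Y,\tilde Z)\|^2.\tag{2.3}$$
These indices have orders $2K$ and $2K+1$. The second is invariant under strictly increasing transformations of each coordinate. Call a law *regular* if it has a positive density with respect to $P_X\otimes P_Y\otimes P_Z$.

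**Theorem 2.1.** [Construction] *Let $(\mathcal N,K)$ be as in (2.1).*

*(a) The index $W_K$ is faithful for $\mathcal N$.*

*(b) The index $ZC_K$ vanishes on $\mathcal N$ and is positive at every regular, conditionally dependent law. If $K\ge3$, it also vanishes whenever $X$ is independent of $(Y,Z)$.*

### 2.2 Lower Bounds

Let $\lambda=\lambda_X\otimes\lambda_Y\otimes\lambda_Z$ be a probability measure such that $\lambda_Z$ has a Lebesgue density. Let $\mathcal P_\lambda$ be the set of laws whose $\lambda$-density is bounded above and away from zero.

**Theorem 2.2.** [Lower Bound on the Order] *Let $W$ be an index of order $k$ that is nonnegative on $\mathcal P_\lambda$. Then $W$ vanishes on all of $\mathcal P_\lambda$ in each of the following cases.*

*(a) $W=0$ on $\mathcal J_r\cap\mathcal P_\lambda$, and $k\le2r+1$.*

*(b) $W=0$ on $\mathcal R_r\cap\mathcal P_\lambda$, $k\le4r-1$, and $\lambda_Y$ has two support points.*

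Below the critical order, an index that removes all false signals therefore detects nothing in $\mathcal P_\lambda$. Taking $X$ and $Y$ binary and using Theorem 2.1(a) gives the main result.

**Corollary 2.3.** [Least Order] *For all $r,m\ge1$, the least order of a faithful index is $2r+2$ for $\mathcal J_r$ and $4r$ for $\mathcal R_r$.*

In particular, no index of the same order as $MC$ is faithful even for two strata.

Removing false signals also weakens true ones, however large the order. Let $\lambda_0$ be uniform on $\{-1,1\}^2\times[0,1]^m$, and let $P_\varepsilon$ have $\lambda_0$-density $1+\varepsilon xy$. Under $P_\varepsilon$, the variables $X$ and $Y$ have correlation $\varepsilon$ and are jointly independent of $Z$.

**Theorem 2.4.** [Optimal Signal Size] *Let $W$ be an index of any finite order that is nonnegative on $\mathcal P_{\lambda_0}$ and vanishes on $\mathcal J_r\cap\mathcal P_{\lambda_0}$. Then*
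$$W(P_\varepsilon)=O(\varepsilon^{2\lceil r/2\rceil})\quad\text{as }\varepsilon\to0.$$
*The exponent is attained: $ZC_{r+1}(P_\varepsilon)\asymp\varepsilon^{2\lceil r/2\rceil}$.*

By comparison, $MC(P_\varepsilon)\asymp\varepsilon^2$. With three or more strata, no such index keeps this sensitivity.

### 2.3 Consequences for Screening

Consider features $X_1,\dots,X_p$, and let $\mathcal D$ be the set of $j$ for which $X_j$ and $Y$ are conditionally dependent given $Z$. Let $w_j$ be the value of $ZC_K$ at the law of $(X_j,Y,Z)$. From a sample of size $n>K$, form for each feature
$$\hat T_K(x,y,z)=\frac{\sum_{i_1,\dots,i_K}M_{i_1}M_{i_2}^\dagger\cdots I(Z_{i_1}<\dots<Z_{i_K}<z)}{(n-1)(n-2)\cdots(n-K)}.$$
Let $\hat w_j$ be the average of $\|\hat T_K\|^2$ over the $n$ observations of $(X_j,Y,Z)$. We use two conditions.

**(C1)** $\min_{j\in\mathcal D}w_j\ge2cn^{-\tau}$ for some $c>0$ and $0\le\tau<1$.

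**(C2)** For each $j\notin\mathcal D$, either the law of $(X_j,Y,Z)$ is in $\mathcal N$, or $K\ge3$ and $X_j$ is independent of $(Y,Z)$.

The stratification in (C2) may differ between features.

**Theorem 2.5.** [Sure Screening and Ranking Consistency] *Under (C1) and (C2), with probability at least*
$$1-p(8n+2)\exp\{-cn^{1-\tau}/(225K)\},$$
*we have $\{j:\hat w_j\ge cn^{-\tau}\}=\mathcal D$. On this event every active feature ranks above every inactive one.*

Wang et al. obtain the exponent $n^{1-2\tau}$ for $MC$, and they assume a gap between active and inactive utilities. Here the inactive utilities are exactly zero.

For the converse, a *rank score of order $k$* is a U-statistic of order $k$ whose kernel depends on the exposures only through their coordinatewise ranks. The same kernel is used for all features. It may depend on $n$ and $p$, and it need not have a nonnegative mean. Rank-based V-statistics of order at most $k$, such as the estimator of $MC$ when $k\ge5$, can be written in this form.

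Given two laws $(P_1,P_0)$ with a common $(Y,Z)$ marginal, form a screening model as follows. Draw $(X_1,Y,Z)$ from $P_1$. Then draw $X_2,\dots,X_p$ independently from the law of $X$ given $Z$ under $P_0$.

**Theorem 2.6.** [Failure of Ranking Below the Critical Order] *Let $r\ge2$, let $(\mathcal N,K)$ be as in (2.1), and put $k=2K-1$. There exist $b>0$ and a finite list of pairs $(P_1,P_0)$ in $\mathcal P_{\lambda_0}$, whose models satisfy $\mathcal D=\{1\}$ and (C2), with the following property. For all $n\ge k$, $p\ge2$ and every rank score $S$ of order $k$, one of these models has*
$$P\Big(S_1\le\min_{2\le j\le p}S_j\Big)\ge1-pe^{-bn}.$$

The laws in the list are regular, so they satisfy (C1) with $\tau=0$. Hence, when $\log p=o(n)$, the score $\hat w_j$ of order $2K+1$ succeeds on the whole list, while every rank score of order $2K-1$ fails somewhere on it.

## 3 Examples

**Example 1.** Return to $X=Y=I(Z\le1/2)$. Among three ordered exposures, two consecutive ones lie on the same side of $1/2$. Both differences vanish for that pair, so $T_3=0$. The false signal $1/96$ disappears without any use of the location of the change point.

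**Example 2.** Let $Z=(Z^{(1)},Z^{(2)})$, let $\psi$ be any nonincreasing function, and put $s=1+I\{Z^{(2)}>\psi(Z^{(1)})\}$. Let
$$Y=b_s+X_1\eta(Z)+e,$$
where $b_1,b_2$ are constants and $\eta$ is any Borel function with values $\pm1$. The fair sign $X_1$, the standard normal error $e$ and the exposure $Z$ are independent. This extends the interaction example of Wang et al.

The law of $Y$ given $Z$ depends only on $s$. So $ZC_4=0$ for every feature that is conditionally independent of $Y$, however it depends on $Z$. The law of $(X_1,Y,Z)$ is regular and conditionally dependent, so $w_1>0$. Neither $\psi$ nor $\eta$ is estimated.

## 4 Summary

Each additional unknown stratum raises the least order of a faithful index by two when both variables are stratified, and by four when only the response is. The lower bounds concern statistics of fixed order. They do not restrict procedures that estimate the strata. For rank-based indices on regular laws, our results leave two possible least orders, $2K$ and $2K+1$.

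## 5 Appendix

We begin with four lemmas.

**Lemma 5.1.** [Hoeffding, 1963] *(a) If $U$ is a U-statistic of order $k$ in $N$ independent, identically distributed observations, with kernel in $[-1,1]$, then $P(U-EU\ge u)\le\exp(-\lfloor N/k\rfloor u^2/2)$.*

*(b) If $\bar V$ is the average of $n$ independent variables in $[0,1]$ with mean $w$, then $P(|\bar V^{1/2}-w^{1/2}|>u)\le2e^{-nu^2}$.*

Part (b) follows from Hoeffding's relative entropy bound and the Bernoulli inequality $KL(a,w)\ge(\sqrt a-\sqrt w)^2$.

**Lemma 5.2.** *Let $v\in L^1(\mathbb R^m)$ and $V(z)=\int_{t<z}v(t)\,dt$. Then $v=0$ almost everywhere on $\{V=0\}$.*

*Proof.* Let $z$ be a density point of $\{V=0\}$ and a Lebesgue point of $v$. Choose a box at random, with independent endpoints uniform on $[z^{(i)}-2\delta,z^{(i)}-\delta]$ and $[z^{(i)}+\delta,z^{(i)}+2\delta]$ in coordinate $i$. Each corner is uniform on a cube of side $\delta$ near $z$. For small $\delta$, some such box therefore has all its corners in $\{V=0\}$. By inclusion and exclusion, $v$ integrates to zero over that box. The box lies between the cubes of radii $\delta$ and $2\delta$ about $z$, so letting $\delta\to0$ gives $v(z)=0$. ∎

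Put $G(z)=E(M_1\mid Z_1=z)$. Its determinant is
$$c(x,y\mid z)=\operatorname{Cov}\{I(X\le x),I(Y\le y)\mid Z=z\}.$$

**Lemma 5.3.** *Fix $x,y$. If $T_K(x,y,\cdot)=0$ $P_Z$-almost everywhere, then $c(x,y\mid\cdot)=0$ $P_Z$-almost everywhere.*

*Proof.* Let $G^{[j]}$ be $G$ for odd $j$ and $G^\dagger$ for even $j$. With $T_0=I$,
$$T_j(z)=\int_{t<z}T_{j-1}(t)G^{[j]}(t)f_Z(t)\,dt.$$
Let $E=\{z:f_Z(z)>0,\ \det G(z)\ne0\}$. Suppose $T_j=0$ almost everywhere on $E$. Lemma 5.2, applied to each entry, gives $T_{j-1}G^{[j]}f_Z=0$ almost everywhere on $E$. Since $G^{[j]}f_Z$ is invertible there, $T_{j-1}=0$ almost everywhere on $E$. Descending from $K$ to $0$ gives $I=0$ almost everywhere on $E$, so $E$ is null. ∎

A *form of degree $k$* on a finite measure space is a map $F(f)=\int\varphi\,f^{\otimes k}\,d\lambda^k$ on bounded functions, with $\varphi$ bounded and symmetric. It is continuous in the supremum norm. By polarization, it vanishes for all $f\ge0$ only if $\varphi=0$ almost everywhere. We call $F$ *nonnegative* if $F(f)\ge0$ for all $f\ge0$.

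**Lemma 5.4.** *Let $F$ be a nonnegative form of degree three on a product of two spaces. If $F(\alpha\otimes\beta)=0$ for all $\alpha,\beta\ge0$, then $F=0$.*

*Proof.* Write $F(f)=\Psi(f,f,f)$ with $\Psi$ symmetric and trilinear. If $\alpha$ and $\beta$ are bounded away from zero, then $\alpha\otimes\beta$ is a local minimum of $F$. Hence $\Psi(\alpha\otimes\beta,\alpha\otimes\beta,h)=0$ for all bounded $h$. This polynomial identity extends to all bounded $\alpha,\beta$. Polarizing in $\beta$ gives
$$\Psi(\alpha\otimes\beta,\alpha\otimes\beta',h)=0.$$
Thus $A=\Psi(\alpha_1\otimes\beta_1,\alpha_2\otimes\beta_2,\alpha_3\otimes\beta_3)$ is alternating in $\alpha_1,\alpha_2,\alpha_3$. For nonnegative arguments,
$$0\le F\Big(\sum_{i=1}^3\alpha_i\otimes\beta_i\Big)=6A.$$
Exchanging $\alpha_1$ and $\alpha_2$ gives $-6A\ge0$. So $A=0$, and the kernel vanishes almost everywhere. ∎

**Proof of Theorem 2.1.** Condition on $Z_1<\dots<Z_K$. The matrix product in (2.2) then has mean $G_1G_2^\dagger G_3\cdots$, where $G_i=G(Z_i)$. Under conditional independence $G_i=(1,a_i)^T(1,b_i)$, with $a_i=P(X\le x\mid Z=Z_i)$ and $b_i=P(Y\le y\mid Z=Z_i)$. Therefore $G_iG_{i+1}^\dagger$ has the factor $b_i-b_{i+1}$, and $G_i^\dagger G_{i+1}$ has the factor $a_{i+1}-a_i$.

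Along the chain, $s$ increases at most $r-1$ times.

- For $\mathcal J_r$ and $K=r+1$, two consecutive points share a stratum, and their factor vanishes.
- For $\mathcal R_r$ and $K=2r$, one of the $r$ pairs $(Z_{2i-1},Z_{2i})$ shares a stratum, and $b_{2i-1}=b_{2i}$.
- If $X$ is independent of $(Y,Z)$ and $K\ge3$, then $a_2=a_3$.

In each case $T_K=0$ identically.

Suppose now that $W_K=0$. By Lemma 5.3 and Fubini's theorem, for $P_Z$-almost every $z$ we have $c(x,y\mid z)=0$ for Lebesgue-almost all $(x,y)$. Right continuity extends this to all $(x,y)$, which is conditional independence.

Finally, suppose that $P$ is regular and $ZC_K=0$. The same argument shows that, for almost every $z$, the signed measure $P_{XY|z}-P_{X|z}\otimes P_{Y|z}$ has distribution function zero $P_X\otimes P_Y$-almost everywhere. It is also absolutely continuous with respect to $P_X\otimes P_Y$.

In one dimension, let $\sigma\ll\nu$ satisfy $\sigma(-\infty,t]=0$ on a set $S$ of full $\nu$-measure. Every half-line $(-\infty,x]$ differs by a $\nu$-null set from $\bigcup_{t\in S,\,t\le x}(-\infty,t]$, which is empty or a countable increasing union of such half-lines. Hence $\sigma=0$. Applying this in $x$ and then in $y$ gives conditional independence. ∎

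**Proof of Theorem 2.2.** Extend $W$ homogeneously to a form $F$ on the space $\Omega$ carrying $\lambda$. By continuity, $F$ is nonnegative. For the inductions we allow $\lambda_Z$ to be any finite measure with a density.

Both parts use the following cut. Suppose $k\ge1$ and the kernel $\varphi$ is not almost everywhere zero. The first exposure coordinates of $k$ points are almost everywhere distinct, and $\varphi$ is symmetric. So there is a rational $\theta$ such that, with $\Omega_-=\{z^{(1)}\le\theta\}$ and $\Omega_+=\{z^{(1)}>\theta\}$,
$$\varphi\ne0\text{ on a non-null subset of }\Omega_-^{k-1}\times\Omega_+.\tag{5.1}$$
We write $I_j$ for the indicator of $\theta_{j-1}<z^{(1)}\le\theta_j$, where the thresholds are arbitrary and nondecreasing, beginning at $-\infty$ and ending at $+\infty$.

*Part (a).* Let $\mathcal C_r$ consist of the functions
$$\sum_{j=1}^r\alpha_j(x)\beta_j(y)g(z)I_j(z)$$
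with bounded nonnegative factors. They are uniform limits of multiples of densities in $\mathcal J_r\cap\mathcal P_\lambda$, so $F$ vanishes on $\mathcal C_r$. We prove by induction on $k$, for all $r\ge1$ and all $\lambda$, that *a nonzero nonnegative form that vanishes on $\mathcal C_r$ has degree $k\ge2r+2$.*

First, $k\ge4$. Otherwise, multiply by a power of $\int f\,d\lambda$ to obtain degree three. For fixed $g\ge0$, apply Lemma 5.4 in the variables $x$ and $y$ to the form $u\mapsto F(u\otimes g)$. It shows that $F(u\otimes g)=0$ for all $u(x,y)$. A second application, in the variables $(x,y)$ and $z$, gives $F=0$. This settles $r=1$.

Let $r\ge2$, and take the cut (5.1). For $f$ supported in $\Omega_-$ and $h=\alpha\otimes\beta\otimes g\ge0$ supported in $\Omega_+$, expand
$$F(f+th)=\sum_{j=0}^kt^jF_{j,h}(f).$$
Here $F_{j,h}$ is a form of degree $k-j$ on $\Omega_-$. There are two cases.

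*Case 1: $F_{j,h}\ne0$ for some $h$ and some $j\ge2$.* For this $h$, take the largest such $j$. Letting $t\to\infty$ shows that $F_{j,h}$ is nonnegative. If $f\in\mathcal C_{r-1}$, then $f+th\in\mathcal C_r$ for all $t\ge0$, so $F_{j,h}(f)=0$. By induction $k-j\ge2r$, and hence $k\ge2r+2$.

*Case 2: $F_{j,h}=0$ for all $h$ and all $j\ge2$.* Now every $F_{1,h}$ is nonnegative. For fixed $f\ge0$ and $g$, write
$$F_{1,h}(f)=\int\alpha(x)\beta(y)\psi(x,y)\,d\lambda_X\,d\lambda_Y,$$
where $\psi$ is bounded. Its integral over every measurable rectangle is nonnegative, so $\psi\ge0$ almost everywhere.

Let $f\in\mathcal C_r$ have last factors $\alpha_r,\beta_r$ bounded away from zero. The choice $h=\alpha_r\otimes\beta_r\otimes g$ only extends the last stratum, so $f+th\in\mathcal C_r$. Thus $\int\alpha_r\beta_r\psi=0$, and $\psi=0$. By continuity, every $F_{1,h}$ vanishes on all of $\mathcal C_r$. By (5.1), some $F_{1,h}$ is nonzero. Induction gives $k-1\ge2r+2$.

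*Part (b).* Identify a function $\beta$ of the binary response with $(\beta_0,\beta_1)\in\mathbb R^2$. For $\beta>0$ and $\rho\ge1$, let $\mathcal E_\rho(\beta)$ consist of the functions
$$\sum_{j=1}^\rho a(x,z)\beta^{(j)}(y)I_j(z),$$
where $a\ge0$ is bounded, all $\beta^{(j)}>0$, and $\beta^{(\rho)}=\beta$. The form $F$ vanishes on $\mathcal E_r(\beta)$.

We prove a stronger statement that keeps track of the last stratum. A *pointed form of degrees $(k,l)$* is a homogeneous polynomial $F(f;\beta)$ of degree $l$ in $\beta$ whose coefficients are forms of degree $k$ in $f$. It has *level $\rho$* if it is nonnegative for $f\ge0$ and $\beta>0$, and vanishes whenever $f\in\mathcal E_\rho(\beta)$. Level zero requires only nonnegativity. We claim that
$$\text{a nonzero pointed form of level }\rho\text{ has }k+l\ge4\rho.\tag{5.2}$$
Part (b) is the case $l=0$, $\rho=r$.

We use induction on $k$, and may assume $\rho\ge1$. If $k=0$, the form does not depend on $f$, and $0\in\mathcal E_\rho(\beta)$ forces it to vanish. So let $k\ge1$, and take the cut (5.1) for a nonzero coefficient of $F$.

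We can fix $a(x,z)\ge0$, supported in $\Omega_+$, such that
$$F(f+t\,\beta'\otimes a;\ \beta),\qquad f\text{ supported in }\Omega_-,$$
depends on $t$ for some $(f,\beta',\beta)$. Let $L(f;\beta',\beta)$ be the coefficient of the highest power $t^i$ that occurs, so $i\ge1$. It is nonnegative for $f\ge0$ and $\beta',\beta>0$, and its degrees in these three arguments are $k-i$, $i$ and $l$.

The added term extends a last stratum with response factor $\beta'$. Also $\mathcal E_{\rho-1}(\beta')\subset\mathcal E_\rho(\beta)$ when $\rho\ge2$, since an empty stratum can be appended. Hence
$$L(f;\beta',\beta')=0\quad\text{for }f\in\mathcal E_\rho(\beta'),\tag{5.3}$$
$$L(f;\beta',\beta)=0\quad\text{for }f\in\mathcal E_{\rho-1}(\beta')\text{ and all }\beta>0,\text{ if }\rho\ge2.\tag{5.4}$$

Put $\Delta=\beta_0\beta_1'-\beta_1\beta_0'$, and write $L=\Delta^eH$ with $e$ maximal. A bihomogeneous polynomial on $\mathbb R^2\times\mathbb R^2$ that vanishes on the diagonal is divisible by $\Delta$. Therefore
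$$F^*(f;\beta)=H(f;\beta,\beta)$$
is a nonzero pointed form on $\Omega_-$, of degrees $(k-i,\ i+l-2e)$.

Choose $f\ge0$ and $\beta>0$ with $F^*(f;\beta)\ne0$. Since $\Delta$ changes sign near $(\beta,\beta)$ and $L$ does not, $e$ is even. By continuity, $H$ and $F^*$ are nonnegative.

- If $e=0$, then $F^*$ has level $\rho$ by (5.3), and induction gives $k+l\ge4\rho$.
- If $e\ge2$, then $F^*$ has level $\rho-1$ by (5.4) and continuity. Induction gives $k+l-2e\ge4(\rho-1)$, so again $k+l\ge4\rho$.

This proves (5.2). ∎

**Proof of Theorem 2.4.** Identify laws with their $\lambda_0$-densities, and put $d=\lfloor(r-1)/2\rfloor$. For a bounded function $\gamma$ of $z^{(1)}$, expand
$$W(1+\gamma xy)=\sum_{\nu\ge1}Q_\nu(\gamma),$$
where $Q_\nu$ is a form of degree $\nu$ on $[0,1]$. If all $Q_\nu$ vanish, the bound is trivial. Otherwise let $Q_\nu$ be the first nonzero one, with kernel $\kappa$. Replacing $\gamma$ by $t\gamma$ and letting $t\to0$ from both sides shows that $\nu$ is even and that $Q_\nu(\gamma)\ge0$ for all $\gamma$. We show that $\nu\le2d$ is impossible.

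Divide $[0,1]$ into $N$ equal cells $J_i$, and put $q(\gamma_1,\dots,\gamma_N)=Q_\nu(\sum_i\gamma_iI_{J_i})$. For a set $S$ of at most $d$ cells, consider the polynomial
$$W\Big(1+\sum_{i\in S}(\alpha_ix+\beta_iy+\gamma_ixy)I_{J_i}\Big).$$
Its coefficients of total degree $u$ are $O(N^{-u})$, uniformly in $S$. When $\gamma_i=\alpha_i\beta_i$ and the variables are small, the law is conditionally independent with at most $2d+1\le r$ strata. So the polynomial vanishes identically under this substitution.

Let $\sum_{i\in S}n_i=\nu$. After substitution, the coefficient of $\prod(\alpha_i\beta_i)^{n_i}$ is the original coefficient of $\prod\gamma_i^{n_i}$, plus boundedly many original coefficients of degree greater than $\nu$. It follows that every monomial of $q$ involving at most $d$ cells has coefficient $O(N^{-\nu-1})$.

Now let $\sigma_1,\dots,\sigma_N$ be independent fair signs. Only monomials with all exponents even contribute to $Eq(\sigma)$. There are at most $N^{\nu/2}$ of these, and each involves at most $\nu/2\le d$ cells. Since $q\ge0$,
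$$E|q(\sigma)|=Eq(\sigma)=O(N^{-\nu/2-1}).$$
A polynomial of degree at most $\nu$ in fair signs satisfies $\|q\|_2\le e^\nu\|q\|_1$ (O'Donnell, 2014, Theorem 9.22). Thus $Eq(\sigma)^2=O(N^{-\nu-2})$.

On the other hand, the Walsh coefficient of $\sigma_{i_1}\cdots\sigma_{i_\nu}$, for distinct indices, is $\nu!\int_{J_{i_1}\times\dots\times J_{i_\nu}}\kappa$. The cell averages of $\kappa$ converge to $\kappa$ in $L^2$, and the cells with a repeated index have total volume $O(1/N)$. Parseval's identity gives
$$Eq(\sigma)^2\ge\nu!\,N^{-\nu}\{\|\kappa\|_2^2+o(1)\},$$
a contradiction. Hence $\nu\ge2d+2=2\lceil r/2\rceil$.

Under $P_\varepsilon$, the matrix $G$ does not depend on $z$. Its determinant is $\varepsilon/4$ at $x=y=-1$, and zero at the other three support points. So $T_K$ equals $(\det G)^{\lfloor K/2\rfloor}P(Z_1<\dots<Z_K<z)$ times $I$ or $G$. Taking $K=r+1$ proves attainment. ∎

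**Proof of Theorem 2.5.** Fix a feature. Given $O_i$, each entry of $\hat T_K(O_i)$ is a U-statistic in the other $n-1$ observations. Its kernel lies in $[-1,1]$, and its mean is the corresponding entry of $T_K(O_i)$. Since $\lfloor(n-1)/K\rfloor\ge n/(2K)$, Lemma 5.1(a) gives
$$P\Big\{\max_i\|\hat T_K(O_i)-T_K(O_i)\|>2u\Big\}\le8n\,e^{-nu^2/(4K)}.$$
A given ordering of the $K$ exposures has probability at most $1/K!$, so $\|T_K\|^2\le4/(K!)^2\le1$. Apply Lemma 5.1(b) to the average of $\|T_K(O_i)\|^2$. Minkowski's inequality then yields
$$P\big(|\hat w_j^{1/2}-w_j^{1/2}|>3u\big)\le(8n+2)e^{-nu^2/(4K)}.$$
By (C2) and Theorem 2.1, $w_j=0$ for $j\notin\mathcal D$. Take $3u=0.4(cn^{-\tau})^{1/2}$. Since $0.4<\sqrt2-1$, Condition (C1) and a union bound over $j$ complete the proof. ∎

**Proof of Theorem 2.6.** For binary $X$ and $Y$, the symmetric rank kernels of order $k$, on samples without tied exposure coordinates, form a finite-dimensional space. Subtract from the kernel its average over $x_1,\dots,x_k\in\{-1,1\}$. This changes all $p$ scores by the same random amount. If the resulting kernel is zero, all features tie. Otherwise rescale it to have supremum norm one. These normalized kernels form a compact set $\Sigma$.

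Fix $\varphi\in\Sigma$, and let $W_\varphi$ be its index. For $P\in\mathcal P_{\lambda_0}$, let $P^\circ$ be the law obtained by replacing $X$ with an independent fair sign. Then $W_\varphi(P^\circ)=0$. Every rank pattern has positive probability under $\lambda_0$, so $W_\varphi$ is not identically zero on $\mathcal P_{\lambda_0}$. By Theorem 2.2, one of the following holds.

- Some $P\in\mathcal P_{\lambda_0}$ has $W_\varphi(P)<0$. Take $(P_1,P_0)=(P,P^\circ)$.
- Some $P\in\mathcal N\cap\mathcal P_{\lambda_0}$ has $W_\varphi(P)>0$. Take $(P_1,P_0)=(P^\circ,P)$.

If $P_1$ is conditionally independent, add $\varepsilon xy$ to its density, for a small $\varepsilon>0$. This preserves the $(Y,Z)$ marginal and makes the conditional covariance nonzero. In both cases we obtain a model with $\mathcal D=\{1\}$ and $W_\varphi(P_0)>W_\varphi(P_1)$. It satisfies (C2) because $K\ge3$.

The strict inequality persists in a neighbourhood of $\varphi$. By compactness, there are a finite list of pairs and a number $\delta>0$ such that every $\varphi\in\Sigma$ has $W_\varphi(P_0)-W_\varphi(P_1)>2\delta$ for some pair in the list. Apply Lemma 5.1(a) to the upper tail of $S_1$ and the lower tails of $S_2,\dots,S_p$. Since $\lfloor n/k\rfloor\ge n/(2k)$, the result follows with $b=\delta^2/(4k)$. ∎
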